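# Randomized Scheduling of Fork-Join Tasks with Locks and Unknown Structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** Without locks, a greedy scheduler runs a parallel job within twice the optimal time while knowing nothing about its graph. With locks, existing analyses that do not use the graph add the holding times of all locks to the longest path. We show that deterministic schedulers cannot avoid this loss in the worst case, and that randomized schedulers can on fork-join programs of small nesting depth. We assume that locks are non-nested, that each request declares its length, that threads can be suspended outside critical sections, and that the program does not depend on the scheduler's random choices. Given only a bound $Z$ on the work $C$, our protocol finishes on $m$ processors in time $C/m+O(K\log^9 Z)$ with probability at least $1-1/Z$. Here $K$ is the longest path length after each parallel region is charged for its single busiest lock. For nesting depth $d\ge1$ this is within a factor $O(d\log^9Z)$ of the clairvoyant optimum, and every online scheduler loses a factor $d/4$ when $d\le m$. We extend the guarantee to sporadic tasks under federated scheduling.

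## 1 Introduction

Real-time software on multi-cores is increasingly parallel, and its threads coordinate through locks. For programs without locks, timing analysis rests on Graham's bound [3]: a work-conserving scheduler finishes a job with work $C$ and longest path length $L$ within $C/m+L$. This is at most twice the optimum and needs no knowledge of the graph. Federated scheduling [4] is built on it.

Dinh et al. [2] and Jiang et al. [1] extended this analysis to spin locks. They use only aggregate parameters, because the graph of a parallel program often depends on its input and appears only at run time. The price is high. For a task running alone, the unordered bound of [1] is the same whether its critical sections use one lock or a thousand. This leaves open whether a scheduler that does not know the graph can be provably close to optimal when there are many locks.

We answer this question for fork-join programs, up to polylogarithmic factors. Throughout, locks are non-nested, requests declare their lengths, threads may be suspended outside critical sections, and programs do not depend on the scheduler's coins.

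- **Deterministic schedulers fail.** Each of them loses a factor $\Omega(m/\log m)$ on some flat parallel loop, whatever its request serving order (Theorem 1).
- **Randomization restores a work–span bound.** A protocol that knows only a bound $Z\ge C$ finishes within $C/m+O(K\log^9Z)$ with probability at least $1-1/Z$ (Theorem 2). The parameter $K$ replaces the sum over all locks by a maximum in each parallel region.
- **The remaining loss is the nesting depth.** For depth $d\ge 1$ the protocol is $O(d\log^9Z)$-competitive. For $d\le m$, no randomized scheduler is better than $d/4$-competitive (Theorem 3).
- **The guarantee extends to task sets.** For heavy implicit-deadline sporadic tasks, speedup $O(d\log^9 Z)$ suffices against every scheduler, where $Z$ bounds the sum of the tasks' WCETs. Each job meets its deadline with probability at least $1-1/Z$ (Corollary 1).

Random delays are a classical way to spread contention [5], [6], but their range has to match the contention. Here every nested region has its own unknown contention, which may appear suddenly. Our main tool is a recursive procedure that lets a few random threads run slightly ahead of the others. They expose contention before it becomes large, at every time scale, and the losses of the different scales add rather than multiply.

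The results are asymptotic. The constants are large, scheduling overheads are ignored, and we make no experimental claim.

## 2 Preliminary

### 2.1 Task Model

A *branch* is a finite nonempty sequence of *items*, executed in order. An item is one of the following:

- a unit of ordinary work;
- a critical section;
- a *region*, which consists of two or more branches that may run in parallel and finishes when all of them have finished.

Items of the first two kinds are called *steps*. A job executes a *program*, which is a single root branch.

A step $v$ has an integer length $c(v)\ge1$, which bounds its execution time. The work $C$ is the sum of all lengths. The *nesting depth* $d$ is the largest number of regions that contain a common step.

A *path* is obtained by taking all items of the root branch and, recursively, all items of one chosen branch of each region taken. A path thus consists of both steps and regions. $L$ is the largest total length of the steps on a path.

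At run time, a branch is *active* if it has started and not finished. Its first unfinished item is its *current* item. When a region becomes current, all its branches start. Forking and joining take no time.

### 2.2 Resource and Lock Model

A critical section holds one lock $\ell_q$ and runs without preemption. Two sections on the same lock cannot overlap. The *load* of a set of steps on a lock is the total length of its sections on that lock.

### 2.3 Scheduling Model

There are $m$ identical processors. An *online* scheduler sees only the past and the current items. When a critical section becomes current, the scheduler learns its lock and its length. It may suspend a branch between two steps. It is given an integer $Z\ge\max\{C,2\}$.

We write $R$ for the response time of a job. OPT is the shortest response time achievable with full knowledge of the program. OPT and all lower bounds refer to steps that take their full lengths. We consider one job until Section 6.3.

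### 2.4 Remark

The program may depend arbitrarily on its input, but not on the scheduler's coins. This holds, for example, when critical sections perform commuting updates that do not affect control flow. Some such assumption is necessary, as the next section shows.

Our protocol grants a lock only when it is free, so it can be used with ordinary spin locks. Unlike the schedulers of [1], it is not work-conserving.

## 3 Discussion of Existing Techniques

Suppose a task makes $N_q$ requests of length at most $L_q$ to each lock $\ell_q$ and runs alone. Theorem 1 of [1] gives

$$R\le \frac Cm+\Big(1-\frac1m\Big)\Big(L+\sum_q N_qL_q\Big).$$

When most of the work is in critical sections, this promises almost no parallelism. Neither a finer analysis nor another deterministic serving order can remove this weakness.

**Theorem 1.** *Let $m$ be even. For every deterministic online scheduler there is a program with $d=1$, $C=m^2$, $L=m$, unit sections, and load $2m$ on each lock, such that $R\ge C/2$ and $\mathrm{OPT}=O(m\log m)$.*

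*Proof.* The program is one region with $m$ branches of $m$ unit sections each. We choose the locks while simulating the scheduler. The $n$-th section to become current gets lock number $\lceil n/(2m)\rceil$, with ties ordered arbitrarily. The scheduler is deterministic, so it behaves identically on the resulting fixed program.

At most $m$ sections are current at any time. Hence, when the last section on $\ell_q$ becomes current, at least $m$ sections on $\ell_q$ have finished. This is at least $m$ time units after the first section on $\ell_q$ became current, and no section on $\ell_{q+1}$ became current earlier. There are $m/2$ locks, so $R\ge m^2/2$.

To bound OPT, delay the branches by independent uniform integers in $[0,2m)$ and run them ignoring the locks. The number of branches using a given lock in a given time unit is a sum of independent indicators with mean at most 1. It reaches $k$ with probability at most $1/k!$. There are at most $3m^2/2$ pairs of a lock and a time unit, so for some choice of delays all these numbers are $O(\log m)$. Stretching each of the $3m$ time units by this factor gives a valid schedule. ∎

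If programs could react to the coins, the same construction would force $R\ge C/2$ on randomized schedulers too.

The second half of this proof is the random delay method of [5]. It uses the value $2m$, which an online scheduler does not know. For one flat region the value can be guessed by doubling. For nested regions, the direct recursion loses a factor at every nesting level. The guesses also depend on earlier delays, which destroys the independence that the method needs. Section 5 overcomes both problems.

## 4 Preparation

For now, a *resource* is a lock. In Section 6.3 the $m_i$ processors of a task count as one more resource, on which each step $v$ puts load $c(v)/m_i$. Section 5 holds in both cases. A job uses at most $Z+1\le 2Z$ resources.

**Definition 1 (Contention span).** For a region $P$, let $\Lambda(P)$ be the maximum of 1 and the largest load of $P$ on a resource. The contention span of a program is

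$$K=\max_{\text{paths }\pi}\Big(\sum_{\text{steps }v\in\pi}c(v)+\sum_{\text{regions }P\in\pi}\Lambda(P)\Big).$$

The programs of Theorem 1 have $K=3m$, whereas $\sum_qN_qL_q=m^2$.

**Lemma 1.** *When the resources are the locks, $K\le(d+1)\,\mathrm{OPT}$.*

*Proof.* The steps of a path are totally ordered by precedence, so their lengths sum to at most OPT. The regions of a path that have one given nesting depth are also totally ordered. Each region $P$ takes at least $\Lambda(P)$ time in every schedule. So each of the $d$ depths contributes at most OPT. ∎

The protocol uses the following parameters.

| Notation | Value | Role |
|---|---|---|
| $\omega$ | $\lceil\log_2Z\rceil+5$ | bound on the levels |
| $H$ | $32\omega$ | range of the head starts |
| $\rho$ | $2\omega H=64\omega^2$ | ratio between consecutive time scales |
| $b$ | $12\omega^2$ | rounds in a slot |
| $M$ | the power of two in $[4\omega,8\omega)$ | spacing of slots |

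**Definition 2 (Level).** The level of a step $v$ is the least $k\ge0$ with $c(v)\le\rho^k$. The level of a region $P$ is the least integer that exceeds

- the level of every step in $P$ that has become current so far, and
- the level of every call that has so far been *cut* at $P$ or at a region inside $P$ (see Algorithm 1).

The level of an active branch is the level of its current item.

The level of a region never decreases. It is at least the level of every region inside it and larger than the level of every current step inside it.

## 5 The Protocol and Its Blocking Analysis

The protocol has three layers. The first groups the steps into nested calls of bounded load. The second shifts these calls by random offsets. The third resolves the remaining collisions. The first two layers use independent coins, and the decisions of the first do not depend on the other two.

### 5.1 Discovering Contention

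A *level-$k$ call* $\mathrm{Run}(X,k)$ is made on an active branch $X$ of level at most $k$. While the root is unfinished, the protocol makes a *root call* $\mathrm{Run}(\text{root},k)$, where $k$ is the root's present level.

**Algorithm 1:** $\mathrm{Run}(X,k)$

1. If the current item of $X$ is a step of level $k$, execute it and return.
2. Let the *pieces* be the maximal active branches of level less than $k$ contained in $X$, where $X$ itself is allowed.
3. For each piece $Y$, draw an independent head start $g_Y$ with $\Pr[g_Y=i]=2^{-i-1}$ for $i\ge0$.
4. For each *phase* $t=1,\dots,\rho$:
   - (a) Call $\mathrm{Run}(Y,k-1)$ in parallel on all pieces $Y$ that are unfinished, still have level less than $k$, and satisfy $t>H-g_Y$.
   - (b) If this is a group call and the load it has executed on some resource exceeds $H\rho^{k-1}$, *cut* the call and return.

There are three kinds of calls.

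- A *step call* returns in line 1.
- A *solo call* starts with $X$ of level less than $k$. Its only piece is $X$.
- A *group call* starts with a region $P$ of level $k$ as the current item of $X$. Its pieces lie in $P$ and contain all current steps of $P$. If it is cut, we say that it is cut *at $P$*.

The steps executed by a call include those executed by its subcalls. The pieces of a call are disjoint and unrelated by precedence. What a subcall does depends only on its own piece and its own coins.

We measure this layer in *ticks*. A level-$k$ call occupies exactly $\rho^k$ ticks, even if it returns early, and each of its phases occupies $\rho^{k-1}$ ticks. A step finishes at the end of its step call. We write $\mathrm{lev}(I)$ for the final level of an item $I$.

**Lemma 2.** *For all outcomes of the coins:*

1. *There are at most $Z$ calls of each level.*
2. *Every step satisfies $\rho^{\mathrm{lev}(v)}\le\rho\,c(v)$, and every region satisfies $\rho^{\mathrm{lev}(P)}\le\rho^2\Lambda(P)$. All levels are at most $\omega$.*

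*Proof.* We show by induction on the level that every call executes a step. A solo or group call has a piece, and this piece may start by phase $H+1\le\rho$. The call cannot be cut before it has executed a step. So it makes a subcall, which executes a step. Calls of one level execute disjoint sets of steps, which proves the first claim.

The bound for steps follows from Definition 2. Let $\mathrm{lev}(P)=k+1$. If $k=0$, the bound holds since $\Lambda(P)\ge1$. Otherwise $P$ contains a section of level $k$, or contains the steps of a level-$k$ call that was cut. In both cases $\Lambda(P)>\rho^{k-1}$. Finally, $\Lambda(P)\le Z$ and $c(v)\le Z$, so all levels are at most $2+\log_\rho Z\le\omega$. ∎

We bound the number of ticks by following a key path, as in [1].

**Lemma 3.** *For all outcomes of the coins, the root calls occupy $T\le16\rho^2K$ ticks in total.*

*Proof.* Let $\lambda$ be the path that chooses, in each region, a branch that finishes last in ticks. Each step of $\lambda$ becomes current when the previous one finishes. Put

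$$\Sigma=\sum_{I\in\lambda}\rho^{\mathrm{lev}(I)}.$$

By Lemma 2, $\Sigma\le\rho^2K$.

Divide each root call of level at least $k$ into *$k$-intervals* of $\rho^k$ ticks. The $k$-intervals are disjoint, and every level-$k$ call occupies one of them.

The ticks after the job has finished lie in the last root call. Its level is at most $\mathrm{lev}(I)$ for some item $I$ of the root, so there are at most $\Sigma$ such ticks.

Consider any earlier tick, and let $v$ be the current step of $\lambda$. Among the calls that occupy this tick and whose branch contains $v$, let $\mathrm{Run}(X,k)$ have the lowest level. Every item of a branch that contains $v$ belongs to $\lambda$.

If this is a step call, it executes $v$. There are at most $\Sigma$ such ticks. Otherwise the present phase has no subcall on a piece that contains $v$, and one of four cases holds.

1. **The call has been cut at a region $P$.** Then $P\in\lambda$ and $\mathrm{lev}(P)\ge k$. At most one level-$k$ call is cut at $P$, because the level of $P$ exceeds $k$ afterwards.

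2. **No piece contains $v$.** Then the call is a group call. Let $X'$ be the smallest branch containing $v$ that was active when the call began. It lies in no piece, so its current item at that time was a region $P'$ of level $k$. By minimality, $v$ is not in $P'$. Since $v$ is now current, the region $P'\in\lambda$ has finished during this $k$-interval.

3. **The piece $Y$ containing $v$ has reached level at least $k$.** Let $I\in\lambda$ be its current item. The level of $Y$ was less than $k$ when the call began. So the first moment at which $I$ is current with level at least $k$ lies in this $k$-interval.

4. **The piece $Y$ containing $v$ is waiting for phase $H-g_Y+1$.** Then the tick lies in the first $H/\rho$ fraction of its $k$-interval.

In cases 1–3, each item $I\in\lambda$ accounts for at most three $k$-intervals for each $k\le\mathrm{lev}(I)$. These contain at most $3\sum_{k\le \mathrm{lev}(I)}\rho^k\le6\rho^{\mathrm{lev}(I)}$ ticks. Case 4 covers at most $TH/\rho$ ticks for each $k=1,\dots,\omega$, hence at most $T/2$ ticks in all. Therefore $T\le8\Sigma+T/2$. ∎

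A call is cut only after the excess load has been executed. The next lemma shows that the head starts keep this excess small. We call an outcome of the first layer *regular* if, for all $k\ge 1$, every phase of every level-$k$ call has load at most $8H\rho^{k-1}$ on every resource.

**Lemma 4.** *The outcome is regular with probability at least $1-2^{-8\omega}$.*

*Proof.* Consider a level-$k$ group call and condition on the state at its start. Give each piece its own stream of coins for its subcalls, and condition on these streams too. The successive subcalls of each piece are now fixed, whether or not the call lasts long enough to make them. The head starts $g_Y$ remain independent. They determine only when the subcalls are made.

Fix a resource. Let $a_Y(j)$ be the load of the $j$-th subcall on $Y$, divided by $\rho^{k-1}$ and truncated at 1. Put $a_Y(j)=0$ if $j\le0$, or if $Y$ finishes or reaches level at least $k$ before its $j$-th subcall. Define

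$$A_t=\sum_Ya_Y(t-H+g_Y),\qquad\mu_t=\mathbb E A_t .$$

Each $A_t$ is a sum of independent variables in $[0,1]$. Since $\Pr[g_Y=i]=2\Pr[g_Y=i+1]$,

$$\mu_t=2\sum_Y\sum_{i\ge0}\Pr[g_Y=i+1]\;a_Y\big((t-1)-H+(i+1)\big)\le2\mu_{t-1}.$$

If $\mu_{t-1}\ge2H$, the Chernoff bound gives $\Pr[A_{t-1}\le H]\le e^{-H/4}$. Otherwise $\mu_t\le4H$, and it gives $\Pr[A_t\ge8H]\le e^{-4H/3}$. In both cases,

$$\Pr[A_{t-1}\le H\text{ and }A_t\ge8H]\le e^{-8\omega}.\tag{1}$$

Say that the call *fails* if some $g_Y$ exceeds $H$, or if the event in (1) occurs for some resource and some $t\in\{1,\dots,\rho\}$. This has probability at most

$$Z2^{-H}+2Z\rho e^{-8\omega}\le3Z\rho e^{-8\omega}.$$

This bound holds for every starting state. Apply it to the calls of each level in order of their starts. By Lemma 2, the probability that some call fails is at most

$$3\omega\rho Z^2e^{-8\omega}\le\tfrac3{16}\omega^3\,4^\omega e^{-8\omega}\le8^\omega e^{-8\omega}\le2^{-8\omega},$$

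where we used $32Z\le2^\omega$ and $\omega\ge5$.

Suppose no call fails. We prove by induction on $k$ that every level-$k$ call has load at most $\rho^k$ on each resource, and that its phases obey the required bound. Step calls satisfy this by Definition 2. A solo call has at most one subcall per phase, so each phase has load at most $\rho^{k-1}$.

For a group call, the induction hypothesis shows that no subcall that is actually made is affected by the truncation. Since all $g_Y\le H$, we have $A_0=0$, and an executed phase $t$ has load exactly $A_t\rho^{k-1}$. The call was not cut before this phase, so $A_{t-1}\le H$. As the call does not fail, $A_t<8H$. The load before the last executed phase is at most $H\rho^{k-1}$. So the total load is at most $9H\rho^{k-1}\le\rho^k$. ∎

### 5.2 Spreading the Calls

The second layer places the steps on an integer time axis. We call the result the *plan*. Sections on the same lock may still overlap in it.

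The *class* of a step $v$ is the least $j$ with $c(v)\le2^j$. Thus $2^j<2c(v)$ and $j<\omega$. Put

$$W_k=16H\rho^{k-1},\qquad S_k=(1+16Hk)\rho^k,$$

so that $S_k=\rho(S_{k-1}+W_k)$. Each level-$k$ call receives an interval of length $S_k$, as follows.

- Root calls receive consecutive intervals, starting at 0.
- The interval of a solo or group call is divided into $\rho$ phases of length $S_{k-1}+W_k$. Each subcall starts at an independent uniform offset in $\{0,\dots,W_k-1\}$ from the start of its phase.
- A step of class $j$ occupies the first $2^j$ units of its step call. It fits, because $2^j=1$ if $k=0$ and $2^j<2\rho^k\le S_k$ otherwise.

The offsets only shift subcalls of one phase against each other. These act on pieces that are unrelated by precedence and do not observe each other. So the plan respects precedence, and whatever starts at plan time $u$ can be determined once the steps planned to end by $u$ have been executed.

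By Lemma 3, the length $S$ of the plan always satisfies

$$S\le(1+16H\omega)\cdot16\rho^2K\le2^{26}\omega^6K.\tag{2}$$

For a lock $q$, let $x_q(u)$ be the number of its sections that occupy unit $u$ of the plan. For the processor resource, let $x_q(u)$ be the number of all steps that occupy unit $u$, divided by $m_i$. Define

$$\varepsilon=\frac1{3\omega},\qquad z=1+\varepsilon,\qquad\Phi_q=\sum_u\big(z^{x_q(u)}-1\big).$$

Since $z^{3\omega}\ge2$, we have $z^b\ge2^{4\omega}$.

**Lemma 5.** *Fix a regular outcome of the first layer. If the job has load $Q$ on resource $q$, then $\mathbb E\,\Phi_q\le2Q/\omega$, where the expectation is over the offsets.*

*Proof.* Define $\Phi$ for a call or a phase by counting only its own steps. This quantity is invariant under shifts and additive over disjoint intervals. We show by induction on $k$ that a level-$k$ call with load $Q'$ satisfies

$$\mathbb E\,\Phi\le2\varepsilon e^{k/\omega}Q'.\tag{3}$$

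For a step call, (3) follows from $2^j<2c(v)$ and from $z^w-1\le\varepsilon w$ for $0\le w\le1$.

Otherwise consider one phase. Number its subcalls by $r$. Let $\phi_r$ be the expected value of $\Phi$ for subcall $r$. Let $x^r(u)$ be its contribution to $x_q(u)$, with $u$ measured from the start of the phase. Put $h_r(u)=\mathbb E z^{x^r(u)}-1$.

Then $\sum_uh_r(u)=\phi_r$. The offset of subcall $r$ is uniform and independent of the offsets inside it, so $h_r(u)\le\phi_r/W_k$. By the induction hypothesis and regularity,

$$h(u):=\sum_rh_r(u)\le\frac{2\varepsilon e\cdot8H\rho^{k-1}}{W_k}=e\varepsilon\le\frac1\omega.$$

Different subcalls use independent offsets. So the expected value of $\Phi$ for the phase is

$$\sum_u\Big(\prod_r(1+h_r(u))-1\Big)\le\sum_u\big(e^{h(u)}-1\big)\le e^{1/\omega}\sum_uh(u)=e^{1/\omega}\sum_r\phi_r.$$

Summing over the phases proves (3). Summing (3) over the root calls gives $\mathbb E\,\Phi_q\le2e\varepsilon Q\le2Q/\omega$. ∎

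### 5.3 Separating Sections of Different Lengths

The third layer maps the plan to time slots, so that sections of different classes do not overlap. Rounding to powers of two and treating the classes separately goes back to [6]. We use a periodic layout that several tasks can share.

For $0\le j<\omega$, let $G_j=Mb\,2^j$. Note that $G_0<96\omega^3$. A *$j$-cell* is an interval $[nG_j,(n+1)G_j)$ with $n$ an integer. Its *$j$-slot* is the half-open interval of length $b2^j$ that starts at the midpoint of the cell.

A job is given an integer $f<\omega$, at least as large as the classes of its steps, and an origin $t_0$ that is a multiple of $G_f$. A time is *free* if it lies in no $j$-slot with $j\le f$. The job's *clock* is

$$\chi(t)=\frac{\text{amount of free time in }[t_0,t)}{3G_0}.$$

**Lemma 6.**

1. *$\chi(t)\ge(t-t_0)/(6G_0)$ for all $t\ge t_0$.*
2. *For $j\le f$ and $u\ge0$, the interval $\{t\ge t_0:u\le\chi(t)<u+2^j\}$ contains a $j$-slot that meets no $j'$-slot with $j<j'\le f$.*

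*Proof.* If $[t_0,t)$ meets $n\ge1$ slots of class $j\le f$, then $t-t_0\ge nG_j/2$. These slots therefore cover at most $nG_j/M\le2(t-t_0)/M$ time. All classes together cover at most half of the interval, which proves the first claim.

The interval in the second claim contains $3G_j$ free time. At most two $j$-cells meet it without lying inside it. So it contains a whole $j$-cell that has a free point.

Let $j<j'\le f$. Every $j'$-slot starts at a boundary of $j$-cells. Since $M$ is a power of two, its length is either a multiple of $G_j$ or at most $G_j/2$. In the first case it is a union of $j$-cells without free points. In the second case it lies in the first half of a $j$-cell. In neither case does it meet the slot of our cell. ∎

A class-$j$ step planned for $[u,u+2^j)$ is assigned to the first slot provided by Lemma 6. This assignment has three properties.

- **(P1)** If every step is executed in its slot, then the steps planned to end by $u$ are finished when the clock reaches $u$. So precedence is respected and all three layers can be computed online.
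- **(P2)** A slot of class $j$ used by the job is disjoint from all slots of classes $j+1,\dots,f$.
- **(P3)** Every step assigned to a slot that starts at time $t$ occupies unit $\lfloor\chi(t)\rfloor$ of the plan.

## 6 Response Time Bounds

### 6.1 A Single Job

**Theorem 2.** *There is a randomized online scheduler with the following property. For every fork-join program with $C\le Z$ that does not depend on the scheduler's coins,*

$$R\le\frac Cm+O(K\log^9Z)$$

*holds with probability at least $1-1/Z$, and also in expectation. In particular, $\mathbb E R=O\big((d+1)\log^9Z\big)\cdot\mathrm{OPT}$.*

*Proof.* Take the locks as the resources, and take $f=\omega-1$ and $t_0=0$. For a regular outcome, Lemma 5 gives $\mathbb E\sum_q\Phi_q\le2C/\omega\le Z$. By Lemma 4 and Markov's inequality, the probability that some $x_q(u)$ exceeds $b$ is at most

$$2^{-8\omega}+\frac{Z}{2^{4\omega}-1}<\frac1Z.$$

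The scheduler uses the slot layout only as an order, and processes the nonempty slots one after another. Suppose all $x_q(u)\le b$. By (P3), each slot then has at most $b$ sections on each lock. Split its steps into at most $b$ rounds, with no lock used twice in a round. Execute the rounds in turn, each by list scheduling on the $m$ processors. A round of a $j$-slot with work $w$ takes at most $w/m+2^j$ time.

The total time is therefore at most $C/m$ plus the total length of the nonempty slots. These slots are disjoint by (P2), and they lie in $[0,6G_0S]$ by Lemma 6. By (2),

$$R\le C/m+6G_0S=C/m+O(K\omega^9).$$

If the scheduler meets a slot with more than $b$ sections on one lock, it runs all remaining steps sequentially. This adds at most $C\le Z$ time, and hence at most 1 to the expectation. The last claim follows from Lemma 1 and $C/m\le\mathrm{OPT}$. ∎

The coefficient of $C/m$ is 1. So the parallel speedup is $(1-o(1))m$ whenever $K\log^9Z=o(C/m)$, even if all work lies in critical sections. On the programs of Theorem 1, with $Z=m^2$, the expected response time is $O(m\log^9m)$ rather than $\Omega(m^2)$.

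### 6.2 The Nesting Depth Is Unavoidable

The next construction hides the key path among identical requests. The same device appears in lower bounds for typed task systems [11], [12].

**Theorem 3.** *Let $m\ge2$ and $1\le d\le m$. For every randomized online scheduler there is a fixed program with depth $d$, work $dm$ and unit sections, such that $\mathbb E R\ge(d/4)\,\mathrm{OPT}$.*

*Proof.* The root consists of a region $P_1$. Region $P_j$ has $m$ branches, each starting with a unit section on $\ell_j$. For $j<d$, one branch of $P_j$, chosen uniformly and independently, continues with $P_{j+1}$. All other branches end after their section.

The continuing branch cannot be recognized before its section has finished. Its position in the order in which the sections on $\ell_j$ are served is therefore uniform. So $P_{j+1}$ starts, in expectation, at least $(m+1)/2$ time after $P_j$. The last region takes at least $m$ time. Hence $\mathbb E R\ge d(m+1)/2$, and this also holds for some fixed choice of the continuing branches.

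A clairvoyant scheduler first runs the sections of the continuing branches and one section of $P_d$, in $d$ time units. It then serves the $d\le m$ locks in parallel for $m-1$ time units. Thus $\mathrm{OPT}<2m$. ∎

### 6.3 Sporadic Tasks under Federated Scheduling

Consider tasks $\tau_i$ with relative deadlines $D_i$, minimum inter-release times $T_i\ge D_i$, and $m_i\ge1$ dedicated processors each. The scheduler knows three kinds of bounds for the jobs of $\tau_i$:

- $C_i$ on the work;
- $L_{i,q}$ on the length of a section on $\ell_q$;
- $Q_{i,q}$ on the load on $\ell_q$.

With the parameters of [1], one can take $Q_{i,q}=N_{i,q}L_{i,q}$. Different jobs of a task may run different programs. Programs and release times do not depend on the coins.

Let $Z\ge\max\{\sum_iC_i,\ \max_iD_i\}$, and put $\alpha=52G_0=O(\log^3Z)$.

**Theorem 4.** *Suppose that*

1. *$\sum_iQ_{i,q}/D_i\le1/\alpha$ for every lock $\ell_q$;*
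2. *$D_i\ge\alpha$ for every task, and $D_i\ge\alpha L_{j,q}$ whenever $\tau_i$ and $\tau_j$ (possibly equal) may both use $\ell_q$.*

*Then there is a randomized online scheduler with the following guarantee. Let $J$ be any job of $\tau_i$ whose program has depth $d$ and contention span $K$ with respect to the locks, where*

$$K+(d+1)\frac{C_i}{m_i}\le\frac{D_i}{2^{26}\omega^6\alpha}.\tag{4}$$

*Then $J$ meets its deadline with probability at least $1-1/Z$.*

*Proof.* **The scheduler.** Let $F_i=2^{f_i}$ be the largest power of two with $13G_0F_i\le D_i$. Then $F_i>2D_i/\alpha$ and $0\le f_i<\omega$. By condition 2, every section of any task on a lock that $\tau_i$ may use has class at most $f_i$.

Each job of $\tau_i$ builds its own plan with fresh coins, counting its processors as a resource. It shifts the whole plan by a uniform offset in $\{0,\dots,F_i-1\}$. It uses $f=f_i$, and its origin is the first multiple of $G_{f_i}$ at or after its release. By Lemma 6, its clock reaches $2F_i$ within $13G_0F_i\le D_i$ time of the release. Steps planned to end after $2F_i$ are dropped. So at any time at most one job of each task is running.

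A lock is *overloaded* in a slot if more than $b$ of its sections are assigned to the slot. The processor resource of $\tau_i$ is overloaded if more than $bm_i$ steps of $\tau_i$ are assigned to it. At the start of each slot, we abort every job that has a step on an overloaded resource in that slot.

Distribute the remaining steps of each task over its processors, at most $b$ on each. Form a bipartite multigraph in which each step is an edge from its processor to its lock, or to a private vertex if it uses no lock. All degrees are at most $b$, so by König's theorem the edges can be properly colored with $b$ colors. In a $j$-slot, run the color classes in $b$ consecutive rounds of length $2^j$.

Steps in the same slot do not conflict, and distinct slots of one class are disjoint. Now take two steps of different classes that share a lock or a processor, and let the one of lower class belong to $\tau_i$. The higher class is at most $f_i$, so their slots are disjoint by (P2). Hence the schedule is valid.

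**The guarantee.** The regions of one nesting depth are disjoint. So counting the processors as a resource raises the contention span of $J$ by at most $dC_i/m_i$. By (2) and (4), the unshifted plan of $J$ has length at most $D_i/\alpha\le F_i$. Thus none of its steps is dropped, and $J$ meets its deadline unless it is aborted.

At most $Z^2$ jobs have a release-to-deadline window that meets the window of $J$. By Lemma 4, they all have regular outcomes, except with probability $Z^22^{-8\omega}$. Condition on such outcomes. Dropping and aborting only remove steps, so we may count steps in the complete plans.

Fix a slot that starts in the window of $J$, and a lock $\ell_q$ used by $J$. Let $y_j$ be the number of sections of $\tau_j$ on $\ell_q$ in this slot. By (P3), $y_j$ is at most the value of $x_q$ at one fixed unit of the shifted plan of one job. The uniform shift and Lemma 5 give

$$\mathbb E z^{y_j}\le1+\frac{2Q_{j,q}}{\omega F_j}\le\exp\Big(\frac{\alpha Q_{j,q}}{D_j}\Big),$$

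and the same bound holds for that value of $x_q$ itself. These values are independent for different tasks. So condition 1 yields $\mathbb E z^{\sum_jy_j}\le e$, and the lock is overloaded with probability at most $ez^{-b}\le e\,2^{-4\omega}$.

The same bound holds for the processor resource of $\tau_i$. Only $J$ contributes to it, with load at most $C_i/m_i\le D_i/\alpha$.

Slots start at distinct integer times, so at most $Z$ of them start in the window of $J$. The job uses at most $2Z$ resources. It is therefore aborted with probability at most

$$Z^22^{-8\omega}+2eZ^22^{-4\omega}<1/Z.\qquad∎$$

**Corollary 1.** *Consider sporadic tasks with $D_i=T_i<C_i$. Each runs a fixed fork-join program of depth at most $d$, of which only the exact values $C_i$, $Q_{i,q}$ and $L_{i,q}$ are known. Let $Z_0\ge\max\{\sum_iC_i,\,d\}$ be an integer. Suppose some scheduler, possibly global, preemptive and clairvoyant, meets all deadlines on $m$ unit-speed processors. Then on $m$ processors of speed $O((d+1)\log^9Z_0)$, the scheduler of Theorem 4 meets the deadline of each job with probability at least $1-1/Z_0$.*

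*Proof.* Consider periodic releases. Long-run averages give $\sum_iC_i/D_i\le m$ and $\sum_iQ_{i,q}/D_i\le1$. Each program can be finished within its deadline, so $D_i\ge1$, and Lemma 1 gives $K\le(d+1)D_i$ for the program of $\tau_i$.

If $\tau_i$ uses $\ell_q$, then $L_{j,q}\le2D_i$ for every $j$. Otherwise one section would hold $\ell_q$ throughout the window of a job of $\tau_i$.

Assign $m_i=\lfloor C_i/D_i\rfloor$ processors to $\tau_i$. Then $\sum_im_i\le m$ and $C_i/m_i\le2D_i$. Running at an integer speed $\sigma$ multiplies all deadlines by $\sigma$ when they are measured in step units, so we may take $Z=\sigma Z_0$. Conditions 1, 2 and (4) hold as soon as

$$\sigma\ge3(d+1)\,2^{26}\omega^6\alpha.$$

The right side is $O((d+1)\log^9(\sigma Z_0))$. Since $d\le Z_0$, some $\sigma=O((d+1)\log^9Z_0)$ satisfies the inequality. ∎

## 7 Related Work

Brandenburg [13] surveys multiprocessor real-time locking. For parallel tasks, spin locks are analyzed in [1], [2], and remote execution of critical sections in [14]. These works give sufficient schedulability tests. Speedup bounds for EDF with sequential jobs that contain critical sections appear in [15]. The dependency graph approach [16] computes lock orders offline with job shop algorithms, so it needs the programs in advance.

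The closest technical work concerns job shops and packet routing. Leighton, Maggs and Rao [5] and Shmoys, Stein and Wein [6] developed the random delay method, and Ostrovsky and Rabani [7] gave a local routing protocol based on it. In our terms they treat a single flat region whose contention is known. Kumar et al. [8] extended the method to known forests. Offline scheduling with general precedence constraints and prescribed machines is studied in [9], [10].

Our head starts resemble the exponential shifts that Miller, Peng and Xu [17] use for graph decomposition. Here they serve to detect contention early.

For graphs that unfold online, the guarantees known for typed task systems are linear in the number of resource types [11], [12], which corresponds to the number of locks. Agrawal et al. [18] prove online lower bounds for tree-shaped jobs without locks. We know of no earlier guarantee for nested fork-join programs of unknown structure whose dependence on the numbers of locks and processors is only polylogarithmic.

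## 8 Conclusions

For fork-join programs with non-nested locks that do not react to the scheduler's coins, the best online competitive ratio at depth $1\le d\le m$ lies between $d/4$ and $O(d\log^9Z)$. Deterministic schedulers lose a factor $\Omega(m/\log m)$ already at depth one. The sum over all locks in earlier bounds is thus a real cost of deterministic serving orders, and randomization replaces it by a maximum in each region, up to a polylogarithmic factor.

Natural next steps are to reduce the exponent, to remove the need for declared section lengths, and to treat nested locks.
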